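# Feedback Loops, Local Optima and Convergence in the Multi-Dimensional Elo Rating System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-dimensional Elo (mElo) rating system gives each player a vector in $\mathbb R^{2k}$ and updates it by stochastic gradient descent. Its likelihood is not concave, its symmetry group is not compact, and its ratings can explode or collapse. We analyse the un-normalised update for a fixed population of more than $2k$ players as the constant learning rate $\eta$ tends to zero. Games are independent and identically distributed, every pairing and outcome is possible, and the initial ratings satisfy a generic spanning condition. We prove that, in time average, the fitted matrix approaches the set of second-order critical points of the expected loss. If pairs are chosen uniformly and the true ratings, in balanced coordinates, have length at most 1, then every such point is within a factor 21 of the best rank-$2k$ approximation in spectral norm. In that setting mElo converges globally, with long-run mean squared error $O(\eta)$ when the true rank is $2k$. A length restriction is needed. For any length bound above 4 and every $k$, we construct a game of rank two in which mElo can remain at a wrong local optimum for exponentially many games.

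**Keywords:** rating; intransitivity; stochastic approximation; non-convex optimisation

## 1. Introduction

The Elo rating system describes each player by one number, so it cannot represent a cycle in which A tends to beat B, B tends to beat C, and C tends to beat A. The multi-dimensional Elo (mElo) rating system [1] represents such cycles by using vectors as ratings.

Hamilton, Kalenkova and Roughan [2] showed that the mElo update can fail. It is multiplicative, so ratings can grow or shrink exponentially, and a poor initialisation confines them to a subspace. They recommend random initial ratings and a normalised update, but do not prove that either update converges. Tang, Wang and Jin [3] also note the lack of a general guarantee for mElo.

This paper addresses the question behind those observations: when does mElo learn the true probabilities of victory? We study the un-normalised update without projection, penalty or added noise. Throughout, the population is fixed and has more than $2k$ players, games are independent and identically distributed with every pairing and outcome possible, and the learning rate $\eta$ is small.

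Our contributions are as follows.

1. We show that the feedback loops do not prevent convergence. From any initial ratings satisfying the spanning condition of [2], mElo approaches second-order critical points in time average (Theorem 1).
2. Under uniform pairing, we show that all these points are near-optimal if the balanced true ratings have length at most 1. This holds for every rank and population size, with no bound on the *fitted* ratings (Theorem 2).
3. For those games we deduce global convergence, with long-run mean squared error $O(\eta)$ when the rank is correctly specified (Theorem 3).
4. We show that extra dimensions cannot replace the length restriction. If lengths above 4 are allowed, then for every $k$ some game of rank two traps mElo, even under uniform pairing (Theorem 4).

## 2. Background

There are $m$ players. Player $i$ beats Player $j$ with probability $P_{ij}=1-P_{ji}\in(0,1)$. The true advantage matrix $A^\star$ is defined by $P_{ij}=\sigma(A^\star_{ij})$, where $\sigma$ is the logistic function. It is skew-symmetric and may have any rank.

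The ratings $C_i\in\mathbb R^{2k}$ are the columns of a matrix $C$. The fitted advantage matrix is $A=C^\top\Omega C$, where $\Omega$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. As in [2], there is no separate scalar rating.

In each game, independently of the past, the pair $i<j$ is chosen with probability $q_{ij}=q_{ji}>0$. Let $S=1$ if Player $i$ wins and $S=0$ otherwise, and put $g=S-\sigma(A_{ij})$. The two ratings are updated simultaneously by

$$C_i\leftarrow C_i+\eta g\,\Omega C_j,\qquad C_j\leftarrow C_j-\eta g\,\Omega C_i, \tag{1}$$

where $0<\eta<1$. This is stochastic gradient descent on the expected log-loss

$$L=\sum_{i<j}q_{ij}\left[\log(1+e^{A_{ij}})-P_{ij}A_{ij}\right].$$

**Definition 1.** Ratings are *admissible* if the vectors $C_i$ and $\Omega C_i$ together span $\mathbb R^{2k}$.

This is the condition identified in [2]. When $m>2k$, ratings drawn from a density satisfy it almost surely.

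**Definition 2.** Ratings are *second-order critical* if $\nabla_C L=0$ and $\nabla_C^2L$ is positive semi-definite. We write $\mathcal S$ for the set of their advantage matrices.

We use the following notation.

- $A^{(t)}$ is the fitted matrix after $t$ games.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $s_1\ge s_2\ge\cdots$ are singular values.
- $\Gamma_{ij}=(q_{ij}/\max q)(\sigma(A_{ij})-P_{ij})$ is the skew-symmetric residual matrix.
- $\mathcal D\phi$ is the expected change in a function $\phi$ over one game, given the current state.
- $K$ and $c$ are positive constants that may change from line to line. They may depend on $m,k,P,q$ and the compact sets under discussion, but not on $\eta$ or the number of games.

### 2.1. Earlier Work

The long-run behaviour of Elo is studied in [4–6], where the loss is convex. Lee and Chen [7] obtain guarantees for intransitive games using a centralised convex programme.

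Low-rank factorisation has no spurious local minima when the loss is sufficiently well conditioned [8]. Zhang [9] showed that a large enough fitted rank compensates for any finite condition number. The logistic loss has a finite condition number only when the fitted entries are bounded, and (1) imposes no such bound. Theorem 2 dispenses with that bound, while Theorem 4 shows that the analogue of Zhang's conclusion is false. Spurious minima caused by missing entries are known [10], but our example observes all pairs equally often.

Several ideas in our proofs come from elsewhere. The drift of conserved quantities under stochastic gradient descent is discussed in [11]. Lemma 3 is a version of the principle that noise repels an iteration from unstable equilibria [12,13]. Our use of a logarithm to exclude collapse follows stochastic persistence theory [14], and Lemma 6 uses Hajek's exponential drift argument [15]. The obstacle specific to mElo is that the noise in a rating dimension vanishes as that dimension collapses.

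### 2.2. A Complex Form of the Update

Let $Z\in\mathbb C^{m\times k}$ have entries $Z_{i\ell}=C_i[2\ell-1]+\mathrm i\,C_i[2\ell]$. Admissibility means that $Z$ has rank $k$. Writing $Z^*$ for the conjugate transpose, we have

$$ZZ^*=R-\mathrm iA,\qquad R=C^\top C.$$

Put $B_{ij}=\mathrm i(e_je_i^\top-e_ie_j^\top)$. These matrices form a real basis of the matrices that are both Hermitian and skew-symmetric, and $B_{ij}^2=e_ie_i^\top+e_je_j^\top$. The update becomes

$$Z\leftarrow(I+\eta gB_{ij})Z,$$

which preserves admissibility. Moreover $\nabla A_{ij}=B_{ij}Z$, so

$$-\nabla L=GZ,\qquad G=\sum_{i<j}q_{ij}(P_{ij}-\sigma(A_{ij}))B_{ij}.$$

The matrix $G$ is Hermitian and purely imaginary. Thus $Gx=\lambda x$ implies $G\bar x=-\lambda\bar x$.

## 3. Feedback Loops

**Theorem 1.** *Let $m>2k$, and fix admissible initial ratings. Then*

$$\lim_{\eta\to0}\ \sup_{T\ge\eta^{-2}}\ \frac1T\sum_{t<T}\mathbb E\,\operatorname{dist}(A^{(t)},\mathcal S)=0. \tag{2}$$

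*Every $A\in\mathcal S$ satisfies*

$$\Gamma A=0,\qquad s_{2k}(A)\ge4\|\Gamma\|. \tag{3}$$

By (3), a limiting fit can lose a dimension only if it is already perfect.

The condition $m>2k$ cannot simply be dropped. In the two-player example of [2], ratings of the form $(x,0)$ and $(0,x)$ keep that form forever, so they never represent $P_{12}<1/2$.

### 3.1. The Ratings Do Not Explode

Put $U=\|Z^\top Z\|_F^2=\|R\|_F^2-\|A\|_F^2$ and $W=\|Z\|_F^4$. Note that $U\le W$.

**Lemma 1.** *There are positive constants $\kappa,c_1,K_1$, depending only on $m,k,P,q$, such that $V=U+\kappa\eta W$ satisfies*

$$\mathcal DV\le\eta^2(K_1-c_1W)$$

*everywhere, for all sufficiently small $\eta$.*

**Proof.** Write $h=\eta g$ and $B=B_{ij}$. Since $(I+hB)^\top(I+hB)=I-h^2B^2$, the matrix $Z^\top Z$ changes by $-h^2Z^\top B^2Z$. Hence $U$ increases by at most

$$-2h^2\operatorname{tr}\big(B^2(R^2+A^2)\big)+h^4W.$$

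Given the pair, $\mathbb Eg^2\ge P_{ij}(1-P_{ij})$. Also $\operatorname{tr}R^2\ge W/m$. For small $\eta$, it follows that

$$\mathcal DU\le\eta^2(2\|A\|_F^2-cW). \tag{4}$$

Next, $\|Z\|_F^2$ changes by $4hA_{ij}+h^2\|BZ\|_F^2$. For real $a$ and $p\in(0,1)$,

$$(p-\sigma(a))a\le1-\min(p,1-p)|a|.$$

Using $\|A\|_F\le\sqrt W$, we obtain, for some $c_2>0$,

$$\mathcal DW\le8\eta\sqrt W-c_2\eta\|A\|_F^2+K\eta^2W.$$

Taking $\kappa=2/c_2$ cancels the terms in $\|A\|_F^2$. This leaves $\mathcal DV\le\eta^2(8\kappa\sqrt W-cW+K\eta W)$, which proves the lemma. □

### 3.2. Where the Ratings Spend Their Time

To remember the direction of a collapsing dimension, we record the column space of $Z$ separately. Let $\mathcal M$ be the manifold of pairs $y=(Z,\Pi)$, where $\Pi$ is an orthogonal projection of rank $k$ on $\mathbb C^m$ and $\Pi Z=Z$. Admissible ratings determine $\Pi$.

An invertible matrix acts on $\mathcal M$ by multiplying both $Z$ and the range of $\Pi$. With $\Pi^\perp=I-\Pi$, the vector field generated by a matrix $N$ is

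$$X_N(y)=\big(NZ,\ \Pi^\perp N\Pi+\Pi N^*\Pi^\perp\big).$$

The update is the action of $I+\eta gB_{ij}$, and its mean field is $F(y)=X_{G(y)}(y)$. At an equilibrium of $F$, we have $GZ=G\bar Z=0$, and $G$ commutes with $\Pi$.

Consider any sequence of learning rates $\eta\to0$. For each one, choose initial ratings from a fixed compact set of admissible ratings, and a bounded stopping time $\tau$ with $T=\mathbb E\tau\ge\eta^{-2}$. Define the occupation measure

$$\nu_\eta=\frac1T\,\mathbb E\sum_{t<\tau}\delta_{y_t}.$$

Optional stopping gives

$$\int\mathcal D\phi\,d\nu_\eta=\frac{\mathbb E\phi(y_\tau)-\phi(y_0)}T. \tag{5}$$

In particular, Lemma 1 gives

$$\int W\,d\nu_\eta\le\frac{K_1}{c_1}+\frac{V(y_0)}{c_1\eta^2T}. \tag{6}$$

The measures are therefore tight. Let $\nu$ be any subsequential weak limit.

**Lemma 2.** *We have $\int\|F\|\,d\nu_\eta=O(\eta^{1/4})$, so $\nu$ is carried by equilibria. Moreover, $\int\operatorname{tr}(\Pi G)\,d\nu\le0$.*

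**Proof.** Taylor expansion gives

$$\mathcal DL\le-\eta\|GZ\|_F^2+K\eta^2(1+W),$$

$$\mathcal D\operatorname{tr}(\Pi G)\ge2\eta\|\Pi^\perp G\Pi\|_F^2-K\eta\|Z\|_F\|GZ\|_F-K\eta^2(1+W).$$

Apply (5) and (6). Since $L\ge0$, the first inequality yields

$$\int\|GZ\|_F^2\,d\nu_\eta\le K\eta. \tag{7}$$

Since $\operatorname{tr}(\Pi G)$ is bounded, the second inequality and Cauchy–Schwarz yield $\int\|\Pi^\perp G\Pi\|_F^2\,d\nu_\eta\le K\sqrt\eta$. This proves the first assertion.

For admissible $Z$, let the columns of $Q$ be an orthonormal basis of its column space. A game multiplies $\det Z^*Z$ by $\det(Q^*(I+\eta gB_{ij})^2Q)$. Therefore, uniformly in $Z$,

$$\mathcal D\log\det Z^*Z=2\eta\operatorname{tr}(\Pi G)+O(\eta^2).$$

Lemma 1 gives $\mathbb EW(y_\tau)\le KT$, so $\mathbb E\log\det Z_\tau^*Z_\tau\le K\log T$ by Jensen's inequality. The initial determinant is bounded away from zero. By (5),

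$$\int\operatorname{tr}(\Pi G)\,d\nu_\eta\le K\eta+\frac{K\log T}{\eta T}\longrightarrow0.\qquad\square$$

At an equilibrium $y$, split the tangent space into the invariant subspaces $E^u$ and $E^{cs}$ of $DF(y)$. They correspond to eigenvalues with positive and non-positive real parts, respectively.

**Definition 3.** An equilibrium $y$ is *repelling* if $X_{B_{ij}}(y)\notin E^{cs}$ for some pair $i,j$.

**Lemma 3.** *The repelling equilibria have $\nu$-measure zero.*

**Proof.** It suffices to find a neighbourhood of measure zero for each repelling equilibrium $y^\circ$.

The centre-stable manifold theorem [16] states that an equilibrium of a smooth vector field lies on a locally invariant $C^3$ manifold tangent to $E^{cs}$. Write this manifold as $\{u=0\}$, where $u$ is a $C^3$ map into $E^u$ whose derivative at $y^\circ$ is the projection along $E^{cs}$.

By invariance, $Du\,F=\Lambda(y)u$, where $\Lambda$ is continuous and $\Lambda(y^\circ)=DF(y^\circ)|_{E^u}$. Choose an inner product on $E^u$ and a neighbourhood of $y^\circ$ on which $\langle u,\Lambda u\rangle\ge\lambda|u|^2$ for some $\lambda>0$. Let $\Sigma(y)$ be the second-moment matrix of $g\,Du\,X_{B_{ij}}$ over one game. Since $y^\circ$ is repelling, we may assume $c\le\operatorname{tr}\Sigma\le K$ on this neighbourhood.

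Put $d=M\eta+|u|^2$ and $\phi=\log d$, where $M$ is a constant. The $j$th derivatives of $\phi$ in $u$ are $O(\eta^{-j/2})$ for $j=1,2,3$. Hence

$$\mathcal D\phi=\frac\eta d\left(2\langle u,\Lambda u\rangle+\eta\operatorname{tr}\Sigma-\frac{2\eta\langle u,\Sigma u\rangle}{d}\right)+O(\eta^{3/2}).$$

For large $M$, the bracket is at least $\lambda|u|^2+c\eta$. Thus $\mathcal D\phi\ge c\eta-K\eta^{3/2}$.

Let $\chi\ge0$ be smooth, compactly supported in the neighbourhood, and equal to 1 near $y^\circ$. Since $|\phi|\le K\log(1/\eta)$ there, and $\phi$ changes by $O(\sqrt\eta)$ in one game,

$$\mathcal D(\chi\phi)\ge c\eta\chi-K\eta\log(1/\eta)(\|F\|+\eta)-K\eta^{3/2}.$$

Equation (5) and Lemma 2 now give $\int\chi\,d\nu_\eta\to0$. □

### 3.3. The Ratings Do Not Collapse

**Lemma 4.** *Let $m>2k$. At an equilibrium that is not repelling, either $\operatorname{tr}(\Pi G)>0$, or $\operatorname{tr}(\Pi G)=0$ and the ratings are second-order critical.*

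**Proof.** If $G=0$, then $A=A^\star$ minimises the loss, and we are done. Assume $G\ne0$.

*Case 1: $Z$ has rank $k$.* Then $G\Pi=0$. We may use $Z$ as a local coordinate, in which $DF=-\nabla^2L$ is symmetric. Suppose $DF\,H=\lambda H$ with $\lambda>0$.

The equilibrium is not repelling, so $H$ is orthogonal to every $B_{ij}Z=\nabla A_{ij}$. Thus neither $A$ nor $G$ changes to first order along $H$, which gives

$$GH=\lambda H,\qquad HZ^*+ZH^*=\bar HZ^\top+\bar ZH^\top.$$

The columns of $Z$, $\bar Z$ and $\bar H$ lie in eigenspaces of $G$ with eigenvalues other than $\lambda$, so they are orthogonal to those of $H$. Multiplying the second equation on the right by $H$ gives $ZH^*H=0$, and hence $H=0$. Therefore $\nabla^2L$ is positive semi-definite.

*Case 2: $Z$ has rank $r<k$.* Suppose, for a contradiction, that $\operatorname{tr}(\Pi G)\le0$. Let $\mathcal V$ be the orthogonal complement of the columns of $Z$ within the range of $\Pi$. It is $G$-invariant and has dimension $k-r$. Let $v\in\mathcal V$ be a unit eigenvector for the least eigenvalue $\mu\le0$ of $G$ on $\mathcal V$.

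We claim that some unit eigenvector $x$, with eigenvalue $\lambda>\mu$, is orthogonal to the range of $\Pi$, to the columns of $\bar Z$, and to $\bar v$.

If $\mu=0$, all these vectors lie in $\ker G$. Any eigenvector with positive eigenvalue will do, and one exists because the spectrum is symmetric.

If $\mu<0$, consider the orthogonal complement of the columns of $Z$ and $\bar Z$. It is invariant under $G$ and under conjugation. Its eigenvectors with non-negative eigenvalues therefore span a space of dimension at least $(m-2r)/2>k-r$. This space is already orthogonal to $v$, so orthogonality to $\mathcal V$ and $\bar v$ imposes at most $k-r$ conditions. A non-zero $G$-invariant subspace remains, which proves the claim.

Now set $N=xv^*-\bar vx^\top$. Then

$$N^\top=-N,\qquad [G,N]=(\lambda-\mu)N,\qquad NZ=0,\qquad x^*Nv=1.$$

In particular, $X_N\ne0$. For any matrix $N'$, differentiating $e^{tG}e^{sN'}y=\exp(se^{tG}N'e^{-tG})y$ and then allowing $G$ to vary gives

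$$DF\,X_{N'}=X_{[G,N']}+X_{\dot G}, \tag{8}$$

where $\dot G$ is the derivative of $G$ in the direction $N'Z$.

Both $\dot G$ and $N+N^*$ are real combinations of the $B_{ij}$, so their vector fields lie in $E^{cs}$. This space is invariant under $DF$, and

$$[G,N+N^*]=(\lambda-\mu)(N-N^*).$$

Equation (8) therefore puts $X_{N-N^*}$ in $E^{cs}$, and hence also $X_N$. But $NZ=0$, so (8) gives $DF\,X_N=(\lambda-\mu)X_N$. Thus $X_N\in E^u$, a contradiction. □

**Proof of Theorem 1.** By Lemmas 2–4, $\operatorname{tr}(\Pi G)$ is non-negative $\nu$-almost everywhere and has non-positive integral. It therefore vanishes almost everywhere, and so

$$\nu\text{ is carried by second-order critical ratings.} \tag{9}$$

In particular, $\mathcal S$ is non-empty. The function $\operatorname{dist}(A,\mathcal S)$ is continuous and at most $K+\sqrt W$, so it is uniformly integrable by (6). Applying (9) to arbitrary deterministic times $\tau=T\ge\eta^{-2}$ proves (2).

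To prove (3), take second-order critical ratings $C$. The first-order condition is $\Gamma C^\top=0$, so $\Gamma A=0$. Suppose $\Gamma\ne0$, and choose real orthonormal vectors $x,x'$ in its range with $x^\top\Gamma x'=-\|\Gamma\|$. They are orthogonal to the rows of $C$.

For $e,f\in\mathbb R^{2k}$ with $e^\top\Omega f=1$, differentiate $L/\max q$ twice along $ex^\top+fx'^\top$. Since $\sigma'\le1/4$, we obtain

$$0\le\tfrac14\left(|C^\top\Omega e|^2+|C^\top\Omega f|^2\right)-2\|\Gamma\|.$$

If $C$ had rank below $2k$, we could choose $C^\top\Omega e=0$ and rescale so that $f\to0$, a contradiction. So $s=s_{2k}(A)>0$. Choose orthonormal vectors $p,p'$ with $Ap'=sp$ and $Ap=-sp'$. Taking $e=Cp/\sqrt s$ and $f=Cp'/\sqrt s$ gives $s\ge4\|\Gamma\|$. □

## 4. Recovering the Advantage Matrix

From now on, pairs are chosen uniformly, so $\Gamma=\sigma(A)-P$.

Lengths of ratings depend on the choice of symplectic coordinates, so we fix a natural choice. Let $|A^\star|=(A^{\star\top}A^\star)^{1/2}$. The real normal form of a skew-symmetric matrix gives *balanced* true ratings $C^\star$, of dimension $\operatorname{rank}A^\star$, such that

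$$A^\star=C^{\star\top}\Omega C^\star,\qquad |A^\star|=C^{\star\top}C^\star.$$

**Definition 4.** The *radius* of the game is $\rho=\max_i|C_i^\star|=\max_i\sqrt{|A^\star|_{ii}}$.

For example, three or more ratings equally spaced around the unit circle form a cyclic game of radius 1. In such games the probabilities of victory reach about 73%.

**Theorem 2.** *Let $m>2k$, let pairing be uniform, and suppose $\rho\le1$. Then every $A\in\mathcal S$ satisfies*

$$\|A-A^\star\|\le21\,s_{2k+1}(A^\star).$$

*In particular, if $\operatorname{rank}A^\star\le2k$, then $\mathcal S=\{A^\star\}$.*

No matrix of rank at most $2k$ has error below $s_{2k+1}(A^\star)$. The proof needs an estimate that remains valid for arbitrarily large fitted entries.

**Lemma 5.** *Let $|a^\star|\le1$ and $a\in\mathbb R$. Put $\delta=a-a^\star$ and $\gamma=\sigma(a)-\sigma(a^\star)$. Then*

$$\left|\delta-\frac{\gamma}{\sigma'(a^\star)}\right|\le4(\gamma\delta-3\gamma^2).$$

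**Proof.** Put $t=\tanh(a^\star/2)$, $u=\tanh(a/2)$ and $\psi(v)=(1-v^2)^{-1}$. By symmetry, assume $u\ge t$. The assertion becomes

$$2\left|\int_t^u(\psi(v)-\psi(t))\,dv\right|\le4(u-t)\int_t^u\psi(v)\,dv-3(u-t)^2.$$

Both sides vanish at $u=t$. Since $\psi\ge1$, the right side has $u$-derivative at least

$$(u-t)(4\psi(u)-2)=2(u-t)\psi(u)(1+u^2).$$

The left side increases at rate at most $2(u-t)\psi(u)|u+t|\psi(t)$. Finally, $\psi(t)\le\cosh^2(1/2)<1.28$ and $|t|\psi(t)\le\frac12\sinh1<0.59$, so

$$|u+t|\psi(t)\le1.28|u|+0.59\le1+u^2.\qquad\square$$

**Proof of Theorem 2.** Put $\Delta=A-A^\star$ and $E_{ij}=\Delta_{ij}-\Gamma_{ij}/\sigma'(A^\star_{ij})$. Let $Q$ be the orthogonal projection onto $\ker A$, and let $r_i$ be the length of row $i$ of $A^\star Q$.

By (3), $\Gamma=\Gamma Q$. Also $\Delta Q=-A^\star Q$. Using a single subscript for rows, we therefore have $\langle\Gamma_i,\Delta_i\rangle\le|\Gamma_i|r_i$. Lemma 5 gives

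$$\sum_j|E_{ij}|\le4(|\Gamma_i|r_i-3|\Gamma_i|^2)\le r_i^2/3.$$

Since $\rho\le1$,

$$r_i^2\le\|C^\star Q\|^2=\big\|Q|A^\star|Q\big\|\le\|A^\star Q\|\le\|\Delta\|.$$

The spectral norm of a skew-symmetric matrix is at most its largest absolute row sum. Hence $\|E\|\le\|\Delta\|/3$.

The entries of $A^\star$ are inner products $\langle C_i^\star,\Omega C_j^\star\rangle$ of vectors of length at most 1. By Schur's multiplier bound, entrywise multiplication by $A^\star$ does not increase the spectral norm. Now $1/\sigma'(a)=4+2(\cosh a-1)$ and $2(\cosh1-1)<1.09$. Expanding the power series gives

$$\|\Delta-4\Gamma\|\le1.09\|\Gamma\|+\tfrac13\|\Delta\|. \tag{10}$$

In particular, $\|\Delta\|\le7.635\|\Gamma\|$.

By (3), the skew-symmetric matrices $A$ and $\Gamma$ have orthogonal ranges, and $s_{2k+1}(A-4\Gamma)=4\|\Gamma\|$. Weyl's inequality and (10) now give

$$s_{2k+1}(A^\star)\ge2.91\|\Gamma\|-\tfrac13\|\Delta\|\ge\left(\frac{2.91}{7.635}-\frac13\right)\|\Delta\|\ge\frac{\|\Delta\|}{21}.\qquad\square$$

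### 4.1. Global Convergence

Call $A^\circ$ a *strict optimum* if it is a critical point of $L$ on the manifold of skew-symmetric matrices of rank $2k$, with positive definite Hessian there. Fix a small closed ball around it in this manifold, and put $D=L-L(A^\circ)$. Among ratings whose advantage matrix lies in this ball, define

$$\mathcal K=\{D\le\epsilon,\ U\le M\},\qquad \mathcal K_0=\{D<\epsilon/2,\ U<M/2\}.$$

Choose $\epsilon$ small enough that $\{D\le\epsilon\}$ avoids the boundary of the ball. Then $\mathcal K_0$ is open. The set $\mathcal K$ consists of admissible ratings, and it is compact because $\|R\|_F^2=U+\|A\|_F^2$. The map $C\mapsto A$ is a submersion there, so

$$\|\nabla_C L\|_F^2\ge cD,\qquad D\ge c\|A-A^\circ\|^2\qquad\text{on }\mathcal K. \tag{11}$$

**Lemma 6.** *For every sufficiently large $M$, there is $c>0$ such that, for small $\eta$, ratings starting in $\mathcal K_0$ remain in $\mathcal K$ for $e^{c/\eta}$ games with probability at least $1-e^{-c/\eta}$.*

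**Proof.** On $\mathcal K$, one game changes $D$ by $O(\eta)$ and $U$ by $O(\eta^2)$. By (11), $\mathcal DD\le-c\eta$ when $D\ge\epsilon/2$. By (4), $\mathcal DU\le-\eta^2$ when $U\ge M/2$, provided $M$ is large. For a small constant $\theta>0$, put

$$\Phi=e^{\theta(D-\epsilon/2)/\eta}+e^{\theta(U-M/2)/\eta}.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, each summand has non-positive drift when its exponent is non-negative. Otherwise it is bounded by a constant after the next game. Thus $\mathcal D\Phi\le K$ on $\mathcal K$.

Initially $\Phi\le2$, while on leaving $\mathcal K$ we have $\Phi\ge e^{c'/\eta}$ for some $c'>0$. The probability of leaving within $T$ games is therefore at most $(2+KT)e^{-c'/\eta}$. Take $c=c'/3$. □

**Theorem 3.** *Let $m>2k$, let pairing be uniform, and suppose $\rho\le1$. For any fixed admissible initial ratings,*

$$\limsup_{\eta\to0}\ \sup_{T\ge\eta^{-2}}\frac1T\sum_{t<T}\mathbb E\|A^{(t)}-A^\star\|\le21\,s_{2k+1}(A^\star).$$

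*If $\operatorname{rank}A^\star=2k$, then also, for all sufficiently small $\eta$,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|A^{(t)}-A^\star\|^2\le K\eta.$$

**Proof.** The first assertion follows from Theorems 1 and 2. For the second, $A^\star$ is a strict optimum. Form $\mathcal K$ and $\mathcal K_0$ around it, with $M>2K_1/c_1$ large enough for Lemma 6.

An *excursion* runs from the initial state, or from an exit from $\mathcal K$ following a visit to $\mathcal K_0$, until the next visit to $\mathcal K_0$. For small $\eta$, all excursions start in a fixed compact set of admissible ratings.

We claim that their mean lengths are at most $\eta^{-3}$ for small $\eta$. Otherwise, along a sequence $\eta\to0$, we could truncate them to bounded stopping times with means above $\eta^{-3}$. A limiting occupation measure would give no mass to the open set $\mathcal K_0$. By (9) and Theorem 2, it would be carried by $\{A=A^\star\}$. Thus $W\ge U\ge M/2$ almost everywhere, whereas (6) gives $\int W\,d\nu\le K_1/c_1$. This contradiction proves the claim.

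Lemma 1 now bounds the expected sum of $1+W$ over an excursion by $K\eta^{-3}$. After each excursion, Lemma 6 gives conditional probability at least $1/2$ that no other begins for $e^{c/\eta}$ games. The expected number begun before time $T$ is therefore at most $K(1+Te^{-c/\eta})$. Since $\|A-A^\star\|^2\le K(1+W)$, excursions contribute $O(\eta^{-3}e^{-c/\eta})$ to the long-run error.

At all other times the ratings lie in $\mathcal K$. By (11) and (7), those times contribute $O(\eta)$. □

## 5. Local Optima in Every Dimension

One might expect a larger radius to require only a larger value of $k$. The next theorem rules this out.

**Theorem 4.** *For every $\rho_0>4$, there is $b>0$ with the following property. For every $k\ge1$ and all sufficiently large even $m$, some game of rank two and radius at most $\rho_0$ has, under uniform pairing, a strict optimum $A^\circ$ of rank $2k$ such that:*

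1. *On $(m/2-k)^2$ pairs, $A^\star_{ij}=b^2$ but $A^\circ_{ij}<0$.*
2. *As $m\to\infty$, $L(A^\circ)\to\log2$, the loss of predicting a fair coin, while $L(A^\star)$ stays a positive distance below $\log2$.*
3. *From a non-empty open set of admissible ratings, and for small $\eta$, mElo favours the wrong player in all these pairs for $e^{c/\eta}$ games, with probability at least $1-e^{-c/\eta}$.*

**Proof.** In Steps 1–3, $k$ is fixed, $n=m/2-k$ tends to infinity, and constants do not depend on $n$.

*Step 1: the game.* Divide the players into two sides. Each side has $n$ ordinary players of weight $w_0=b$, and $k$ extreme players with distinct weights $w_1,\dots,w_k$ in $[(4+\rho_0)/2,\rho_0]$. A player of weight $w$ has true rating $(w,0)$ on the first side and $(0,w)$ on the second. These ratings are balanced, so the radius is at most $\rho_0$ when $b\le4$.

For $\ell\ge1$, define

$$g_0=\sqrt{\sigma(b^2)-\tfrac12},\qquad g_\ell=\sqrt{\sigma(w_\ell^2)},\qquad \alpha_\ell=\sigma^{-1}\big(\sigma(bw_\ell)-g_0g_\ell\big).$$

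As $b\to0$, uniformly in the permitted weights,

$$g_0=b/2+O(b^3),\qquad \alpha_\ell=b(w_\ell-2g_\ell)+O(b^3).$$

Since $w_\ell-4g_\ell\ge(\rho_0-4)/2$, we can fix $b$, independently of $k$, so that

$$\alpha_\ell\,\sigma'(\alpha_\ell)>g_0g_\ell\qquad(1\le\ell\le k). \tag{12}$$

In particular, $\alpha_\ell>0$.

The function $t\mapsto\log\sigma(e^t)$ is strictly concave for $e^t\ge2$, because its derivative is $z/(1+e^z)$ at $z=e^t$. Hence $\sigma(w_\ell w_j)-g_\ell g_j\in(0,1)$ for distinct $\ell,j\ge1$.

*Step 2: a critical point.* Set $n_0=n$ and $n_\ell=1$ for $\ell\ge1$. For $\gamma$ in a small closed cube around $(g_0,\dots,g_k)$, define a symmetric matrix indexed by $0,\dots,k$:

$$Y_{\ell j}=\sigma^{-1}\big(\sigma(w_\ell w_j)-\gamma_\ell\gamma_j\big)\quad(\ell\ne j),\qquad Y_{\ell\ell}=-\frac{\sum_{j\ne\ell}n_jY_{\ell j}\gamma_j}{n_\ell\gamma_\ell}.$$

Uniformly on the cube, $Y_{00}$ is negative and of order $1/n$, while $Y_{\ell\ell}\to-\infty$ for $\ell\ge1$. The continuous map

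$$\gamma\longmapsto\left(\sqrt{\sigma(w_\ell^2)-\sigma(Y_{\ell\ell})}\right)_{\ell=0}^k$$

therefore converges uniformly to the centre of the cube. For large $n$, Brouwer's theorem provides a fixed point, and this fixed point tends to the centre.

Let $A^\circ$ give advantage $Y_{\ell j}$ to a first-side player of weight $w_\ell$ over a second-side player of weight $w_j$, and zero advantage within each side. The vector $(n_j\gamma_j)_j$ lies in $\ker Y$, so $\operatorname{rank}A^\circ\le2k$.

Define $p\in\mathbb R^m$ to equal $\gamma_\ell$ on first-side players of weight $w_\ell$, and zero on the second side. Define $p'$ with the sides exchanged. By construction,

$$\Gamma=p'p^\top-pp'^\top,\qquad A^\circ p=A^\circ p'=0.$$

Let $i_\ell,j_\ell$ be the extreme players of weight $w_\ell$ on the first and second sides. Put

$$J_\ell=e_{i_\ell}e_{j_\ell}^\top-e_{j_\ell}e_{i_\ell}^\top,\qquad v_\ell=g_0\alpha_\ell/g_\ell.$$

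Call the $k$ pairs $\{i_\ell,j_\ell\}$ *special*. We have $Y_{\ell\ell}/n\to-v_\ell$, and the non-special entries of $A^\circ$ have Frobenius norm $O(\sqrt n)$. Thus, in spectral norm,

$$A^\circ/n=-\sum_\ell v_\ell J_\ell+o(1).$$

So $A^\circ$ has rank exactly $2k$, and its pseudo-inverse satisfies

$$n(A^\circ)^+=\sum_\ell v_\ell^{-1}J_\ell+o(1). \tag{13}$$

Since $\Gamma A^\circ=0$, it is a critical point.

*Step 3: the Hessian.* Consider a curve $A^\circ+t\delta+t^2\Xi+O(t^3)$ of skew-symmetric matrices of rank $2k$. If $Q$ projects onto $\ker A^\circ$, the vanishing of the Schur complement gives $Q\Xi Q=Q\delta(A^\circ)^+\delta Q$. Since $\Gamma=Q\Gamma Q$, the second derivative of $\binom m2L$ along the curve is

$$\mathcal H(\delta)=\sum_{i<j}\sigma'(A^\circ_{ij})\delta_{ij}^2+2(\delta p)^\top(A^\circ)^+(\delta p'). \tag{14}$$

Write $d_\ell=\delta_{i_\ell j_\ell}$, and put

$$\mathcal N^2=\sum_{\text{non-special }i<j}\delta_{ij}^2+\frac1n\sum_\ell d_\ell^2.$$

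Then $|\delta p|$ and $|\delta p'|$ are $O(\sqrt n\,\mathcal N)$.

For each $\ell$, there are $4n$ pairs joining $i_\ell$ or $j_\ell$ to an ordinary player. Let $S_\ell$ be the sum of $\delta_{ij}^2$ over these pairs. They fall into four groups of $n$, according to the extreme player and the side of the ordinary player. With $u_{\ell1},\dots,u_{\ell4}$ denoting the suitably signed sums of $\delta$ over the groups, we have, up to errors $O(\mathcal N)$,

$$(\delta p')_{i_\ell}=\gamma_0u_{\ell1}+\gamma_\ell d_\ell,\qquad -(\delta p)_{j_\ell}=\gamma_0u_{\ell2}+\gamma_\ell d_\ell,$$

$$(\delta p)_{i_\ell}=\gamma_0u_{\ell3},\qquad (\delta p')_{j_\ell}=\gamma_0u_{\ell4}.$$

Cauchy–Schwarz gives $\sum_a u_{\ell a}^2\le nS_\ell$. By (13), the last term of (14) is

$$\sum_\ell\frac2{nv_\ell}\left[(g_0u_{\ell1}+g_\ell d_\ell)(g_0u_{\ell2}+g_\ell d_\ell)+g_0^2u_{\ell3}u_{\ell4}\right]+o(1)\mathcal N^2.$$

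Completing the square bounds this below by

$$\sum_\ell\left[\frac2{nv_\ell}\left(g_\ell d_\ell+g_0\frac{u_{\ell1}+u_{\ell2}}2\right)^2-\frac{g_0^2}{v_\ell}S_\ell\right]-o(1)\mathcal N^2.$$

On the pairs counted by $S_\ell$, the coefficient $\sigma'(A^\circ_{ij})$ tends to $\sigma'(\alpha_\ell)$ or equals $1/4$. By (12), both values exceed $g_0^2/v_\ell=g_0g_\ell/\alpha_\ell$. On all other non-special pairs, the coefficient is bounded away from zero.

A positive multiple of every non-special $\delta_{ij}^2$ therefore remains. Together with the displayed squares, these terms also control each $d_\ell^2/n$. Hence $\mathcal H(\delta)\ge(c-o(1))\mathcal N^2$, and $A^\circ$ is a strict optimum for large $n$.

*Step 4: the conclusions.* Assertion 1 holds because $Y_{00}<0$.

Pairs involving an extreme player contribute $O(1/n)$ to $L(A^\circ)$, and all other predictions tend to $1/2$. Meanwhile, asymptotically half of all pairs have true probability $\sigma(b^2)>1/2$. This proves assertion 2.

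Assertion 3 follows from Lemma 6, with the ball around $A^\circ$ small enough to preserve the signs in assertion 1. □

### 5.1. An Example

Take $b=0.2$ and distinct extreme weights in $[5,5.1]$. Then $g_0g_\ell<0.1$ and $\alpha_\ell\sigma'(\alpha_\ell)>0.12$, so (12) holds. Ordinary players on the first side beat those on the second about 51% of the time. At the local optimum, mElo slightly favours the second side in every one of these pairings.

Each special pair occupies two rating dimensions with a very large advantage of the wrong sign. Its games are too rare to correct that error, and changing it would initially worsen the fit elsewhere. Thus $2k$ players can use up all $2k$ dimensions, however large the rest of the population is.

## 6. Advice to the Practitioner

For a fixed population with independent games and all pairings possible, the results suggest the following.

- Use more than $2k$ players and admissible initial ratings. For $k=1$, any initial ratings other than all zeros are admissible.
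- If the ratings explode or collapse, first reduce the learning rate. Normalisation is not needed for Theorems 1 and 3.
- Under uniform pairing and radius at most 1, no preliminary estimate is required. Choosing $2k$ above the true rank still gives convergence.
- For less evenly matched populations, do not rely on increasing $k$ alone. A few very long rating vectors, with nearly even predictions for everyone else, are the signature of the optimum in Theorem 4.

## 7. Conclusions and Future Work

Under our assumptions, the feedback loops of mElo do not prevent it from approaching second-order critical points. With uniform pairing, these points are all near-optimal when the radius is at most 1. Once radii above 4 are allowed, no choice of $k$ excludes wrong local optima, even among games of rank two.

Several questions remain open. We have not located the transition between radii 1 and 4. The required smallness of $\eta$ and the constant in the $O(\eta)$ bound may depend on the population size, and we have not quantified this dependence. Theorem 4 does not show that a typical random initialisation reaches the wrong optimum. Finally, our proofs do not cover the normalised update of [2], or schedules in which some pairs never meet.
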